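# A short convergence proof for the Dong-Lu hybrid algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**
We give a short, self-contained proof of Dong and Lu's strong convergence theorem for their hybrid algorithm, which applies to a nonexpansive self-mapping, having a fixed point, of a closed convex subset of a real Hilbert space. One cancellation shows that the algorithm is the classical hybrid method with an additive error in one constraint, and a linear inequality shows that the error tends to zero. The proof works for parameters in $[0,\sigma]$ with any $\sigma<1$, whereas the original theorem assumes $\sigma<\frac12$.

**MSC:** 47H09; 47J25

**Keywords:** nonexpansive mapping; hybrid algorithm; metric projection; strong convergence

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $T:C\to C$ is nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ for $x,y\in C$. The set $\mathrm{Fix}(T)=\{x\in C:Tx=x\}$ is assumed to be nonempty. We write $P_Kx$ for the point of a set $K$ nearest to $x$, when there is exactly one such point.

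Mann's iteration [1] for finding a point of $\mathrm{Fix}(T)$ may fail to converge in norm [2]. One remedy, which goes back to Haugazeau [3] and was developed in [4, 5], is to project the starting point onto outer approximations of the solution set. Nakajo and Takahashi [6] gave it the following form, in which $\{\alpha_n\}\subset[0,\sigma]$ and $\sigma<1$.

**Algorithm 1**

$$
\begin{cases}
x_0\in C,\\
y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
C_n=\{z\in C:\|y_n-z\|\le\|x_n-z\|\},\\
Q_n=\{z\in C:\langle x_n-z,x_n-x_0\rangle\le0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0.
\end{cases}\tag{1}
$$

Building on work of Malitsky and Semenov [7], Dong and Lu [8] replaced $y_n$ by a sequence that depends on its own past.

**Algorithm 2**

$$
\begin{cases}
x_0,z_0\in C,\\
z_{n+1}=\alpha_nz_n+(1-\alpha_n)Tx_n,\\
C_n=\{z\in C:\|z_{n+1}-z\|^2\le\alpha_n\|z_n-z\|^2+(1-\alpha_n)\|x_n-z\|^2\},\\
Q_n=\{z\in C:\langle x_n-z,x_n-x_0\rangle\le0\},\\
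x_{n+1}=P_{C_n\cap Q_n}x_0.
\end{cases}\tag{2}
$$

Their main result [8, Theorem 3.1] states that both sequences converge strongly to $P_{\mathrm{Fix}(T)}x_0$ if $\{\alpha_n\}\subset[0,\sigma]$ with $\sigma<\frac12$. Other hybrid schemes followed [9, 10], but the original proof is the only proof of this theorem known to us. It combines a quadratic estimate for $\|z_n-x_n\|$, a lemma on summable sequences, the demiclosedness principle, and a convergence lemma of Martinez-Yanes and Xu [11].

Our proof compares $z_n$ with $Tx_n$ instead of $x_n$. The point $z_n$ turns out to enter $C_n$ only through the number $\|z_n-Tx_n\|$. The triangle inequality controls this number without any reference to $C_n$ or $Q_n$. The quadratic estimate, the summability argument and the restriction $\sigma<\frac12$ then become unnecessary. We also read the convergence of the whole sequence directly from the definition of $Q_n$, which removes the lemma of [11].

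The other ingredients are known. Step 1 below is the usual opening for hybrid methods [4–6], and Step 3 includes the short argument for demiclosedness that goes back to Opial [12]. Hybrid methods with a vanishing error in $C_n$ appear in Kim and Xu [13] and, in abstract form, in He and Shi [14, Theorem 3.1]. The cancellation that we apply to Algorithm 2 is carried out for the ordinary Mann step in [14, Lemma 5.3]. None of these results is assumed here.

Section 2 lists the elementary facts that we use. Section 3 proves the theorem and then treats a variant from [8]. Section 4 compares the two proofs and gives an example concerning the parameters.

## 2 Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. We take for granted two textbook facts about a nonempty closed convex set $K\subset H$ (see, *e.g.*, [15]):

(i) $P_Kx$ exists for every $x\in H$.

(ii) If $K$ is bounded, then every sequence in $K$ has a subsequence converging weakly to a point of $K$.

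**Lemma 2.1** *For $u,v\in H$ and $t\in[0,1]$,*

$$\|tu+(1-t)v\|^2=t\|u\|^2+(1-t)\bigl(\|v\|^2-t\|u-v\|^2\bigr).$$

*Proof* Both sides equal $t^2\|u\|^2+2t(1-t)\langle u,v\rangle+(1-t)^2\|v\|^2$. □

**Lemma 2.2** *If $K\subset H$ is nonempty, closed and convex and $w=P_Kx$, then $\langle w-z,w-x\rangle\le0$ for all $z\in K$.*

*Proof* On $[0,1]$, the function $t\mapsto\|w+t(z-w)-x\|^2$ is least at $0$. Its derivative there, $2\langle z-w,w-x\rangle$, is therefore nonnegative. □

## 3 The algorithm and its convergence

The case $\sigma<\frac12$ of the following statement is the theorem of Dong and Lu.

**Theorem 3.1** *Suppose that $T$ is a nonexpansive self-mapping of a closed convex subset $C$ of a real Hilbert space, that $\mathrm{Fix}(T)\ne\emptyset$, and that $\{\alpha_n\}\subset[0,\sigma]$ with $\sigma<1$. Then Algorithm 2 is well defined, and both $\{x_n\}$ and $\{z_n\}$ converge strongly to $P_{\mathrm{Fix}(T)}x_0$.*

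*Proof* Write $F=\mathrm{Fix}(T)$ and

$$r_n=\|x_n-x_0\|,\qquad \delta_n=\|x_{n+1}-x_n\|,\qquad e_n=\|z_n-Tx_n\|.$$

By Lemma 2.1,

$$\|z_{n+1}-z\|^2=\alpha_n\|z_n-z\|^2+(1-\alpha_n)\bigl(\|Tx_n-z\|^2-\alpha_ne_n^2\bigr).$$

Substitute this into the definition of $C_n$, cancel $\alpha_n\|z_n-z\|^2$, and divide by $1-\alpha_n$. The result is

$$C_n=\{z\in C:\|Tx_n-z\|^2\le\|x_n-z\|^2+\alpha_ne_n^2\}.\tag{3}$$

Expanding $\|z-x_0\|^2=\|(x_n-x_0)-(x_n-z)\|^2$ gives

$$Q_n=\{z\in C:\|x_n-z\|^2\le\|z-x_0\|^2-r_n^2\}.\tag{4}$$

*Step 1: the iterates exist and $\delta_n\to0$.* The term $\|z\|^2$ cancels in (3) and in (4), so both sets are closed and convex. Nonexpansiveness and (3) give $F\subset C_n$, and clearly $F\subset C=Q_0$. If $F\subset Q_n$, then $x_{n+1}$ exists by (i), and $F\subset C_n\cap Q_n\subset Q_{n+1}$ by Lemma 2.2. Thus all iterates exist, and $F\subset Q_n$ for all $n$.

Taking $z\in F$ and $z=x_{n+1}$ in (4), we get $r_n\le\operatorname{dist}(x_0,F)$ and $\delta_n^2\le r_{n+1}^2-r_n^2$. Hence $\{r_n\}$ is nondecreasing with a limit $r\le\operatorname{dist}(x_0,F)$, and $\delta_n\to0$.

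*Step 2: $x_n-Tx_n\to0$.* Since $z_{n+1}-Tx_{n+1}=\alpha_n(z_n-Tx_n)+(Tx_n-Tx_{n+1})$, we have

$$e_{n+1}\le\sigma e_n+\delta_n.\tag{5}$$

By induction, $\{e_n\}$ is bounded by $\max\{e_0,\sup_k\delta_k/(1-\sigma)\}$. Also, (5) gives $\limsup e_n\le\sigma\limsup e_n$, so $e_n\to0$. Taking $z=x_{n+1}$ in (3) yields $\|Tx_n-x_{n+1}\|\le\delta_n+e_n$, and therefore

$$\rho_n:=\|x_n-Tx_n\|\le2\delta_n+e_n\to0.$$

*Step 3: $x_n\to P_Fx_0$.* Apply (ii) to $\{z\in C:\|z-x_0\|\le r\}$ to obtain a subsequence $x_{n_j}\rightharpoonup p$ with $p\in C$ and $\|p-x_0\|\le r$. Nonexpansiveness gives

$$\|(x_n-p)+(p-Tp)\|=\|x_n-Tp\|\le\rho_n+\|x_n-p\|.$$

Squaring and using $\|x_n-p\|\le2r$, we find

$$\|p-Tp\|^2+2\langle x_n-p,p-Tp\rangle\le\rho_n(\rho_n+4r).$$

Passing to the limit along $n_j$ gives $p\in F$. Since $\|p-x_0\|\le r\le\operatorname{dist}(x_0,F)$, the point $p$ is a nearest point of $F$ to $x_0$, and $r=\operatorname{dist}(x_0,F)$. Any such nearest point $q$ lies in every $Q_n$, so (4) gives

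$$\|x_n-q\|^2\le r^2-r_n^2\to0.\tag{6}$$

Thus the nearest point is unique, and $x_n\to p=P_Fx_0$.

Finally, $\|z_n-p\|\le e_n+\|Tx_n-p\|\le e_n+\|x_n-p\|\to0$. □

Dong and Lu also consider the scheme in which $x_n$ and $z_n$ exchange roles in the averaging step:

$$
\begin{cases}
x_0,z_0\in C,\\
z_{n+1}=\alpha_nx_n+(1-\alpha_n)Tz_n,\\
C_n=\{z\in C:\|z_{n+1}-z\|^2\le\alpha_n\|x_n-z\|^2+(1-\alpha_n)\|z_n-z\|^2\},\\
Q_n=\{z\in C:\langle x_n-z,x_n-x_0\rangle\le0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0.
\end{cases}\tag{7}
$$

They state its convergence for $\{\alpha_n\}\subset[a,b]\subset(\frac12,1)$ [8, Theorem 3.2]. We can keep Steps 1 and 3 and replace Step 2 by an upper-limit form of their estimate.

**Theorem 3.2** *Let $C$ and $T$ be as in Theorem 3.1, and let $\{\alpha_n\}\subset[a,b]\subset(0,1)$. Then the iteration (7) is well defined, and both $\{x_n\}$ and $\{z_n\}$ converge strongly to $P_{\mathrm{Fix}(T)}x_0$.*

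*Proof* The set $C_n$ is closed and convex because $\|z\|^2$ again cancels. It contains $F$ by Lemma 2.1 and nonexpansiveness. Step 1 needs nothing else about $C_n$, so the iterates exist, $\{x_n\}$ is bounded, and $\delta_n\to0$.

For $f\in F$ we have $\|z_{n+1}-f\|\le\max\{\|x_n-f\|,\|z_n-f\|\}$. Hence $\{z_n\}$ is bounded, and $L=\limsup\|z_n-x_n\|$ is finite. Since $x_{n+1}\in C_n$,

$$\|z_{n+1}-x_{n+1}\|^2\le\delta_n^2+(1-a)\bigl(\|z_n-x_n\|+\delta_n\bigr)^2.$$

Thus $L^2\le(1-a)L^2$, and $L=0$. Using $z_{n+1}-x_n=(1-\alpha_n)(Tz_n-x_n)$, we obtain

$$\|Tx_n-x_n\|\le\|x_n-z_n\|+\frac{\|z_{n+1}-x_{n+1}\|+\delta_n}{1-b}\to0.$$

Step 3 now gives $x_n\to P_Fx_0$, and $\{z_n\}$ has the same limit because $L=0$. □

## 4 Comparison and an example

Without the term $\alpha_ne_n^2$, the set (3) is exactly the set $C_n$ of Algorithm 1 with $\alpha_n=0$. Algorithm 2 is therefore that method with a relaxed constraint, and (5) shows that the relaxation dies out. Table 1 records what replaces each part of the original argument.

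**Table 1 The two proofs of the main theorem**

| Task | Proof in [8] | Proof of Theorem 3.1 |
|---|---|---|
| Information on the steps | $\sum\delta_n^2<\infty$ | $\delta_n\to0$ |
| Recursion controlling $z_n$ | Quadratic, from $x_{n+1}\in C_n$ and the Cauchy-Schwarz and AM-GM inequalities | Linear, from the triangle inequality |
| Solving the recursion | A summability lemma | An upper limit |
| $x_n-Tx_n\to0$ | Through $z_n-x_n$ and $z_{n+1}-x_n$ | $z=x_{n+1}$ in (3) |
| Finding a fixed point | Demiclosedness, cited and applied to all weak cluster points | Checked directly at one weak cluster point |
| Strong convergence | A lemma cited from [11] | $z=q$ in (4) |
| Range covered | $\sigma<\frac12$ | $\sigma<1$ |

The threshold $\frac12$ in [8] comes from a factor $2$ lost in bounding a cross term. A weighted estimate could reduce that loss at the cost of another parameter, while (5) has no cross term to bound. Inequality (6) is an instance of a standard projection inequality, and an equivalent estimate appears in [7]. There it identifies the limit after an appeal to the Kadec-Klee property. Here it gives the convergence itself.

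The condition $\sup_n\alpha_n<1$ in Theorem 3.1 cannot be weakened to $\alpha_n<1$ for all $n$.

**Example 4.1** In Algorithm 2, take $H=C=\mathbb R$, $T=0$, $x_0=1$, $z_0=2$ and $\alpha_n=1-(n+2)^{-2}$. Then $z_{n+1}=\alpha_nz_n$, so

$$z_n=\frac{n+2}{n+1},\qquad \alpha_ne_n^2=z_nz_{n+1}>1.$$

If $x_n=1$, then $Q_n=\mathbb R$, and $1\in C_n$ by (3), so $x_{n+1}=1$. Both sequences therefore converge to $1$, although $\mathrm{Fix}(T)=\{0\}$.
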